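\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\def\R{{\mathbb R}} \def\E{{\mathbb E}} \def\P{{\mathbb P}}
\def\NN{{\sf NN}} \def\NT{{\sf NT}} \def\RF{{\sf RF}}
\def\QF{{\sf qf}} \def\MG{{\sf mg}} \def\normal{{\sf N}}
\def\cF{{\mathcal F}} \def\cL{{\mathcal L}} \def\cW{{\mathcal W}}
\def\sT{{\mathsf T}} \def\op{{\rm op}} \def\eps{\varepsilon}
\def\ones{{\mathbf 1}} \def\de{{\rm d}}
\def\<{\langle} \def\>{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{An Eckart--Young Theorem for Two-layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
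\maketitle

\begin{abstract}
We consider two-layer ReLU networks with $N$ neurons, under square loss, for two data distributions:
\begin{enumerate}
\item[(1)] standard Gaussian inputs in $\R^d$, labelled by a quadratic function $b_0+\<x,Bx\>$;
\item[(2)] two centered Gaussian classes with different covariances.
\end{enumerate}
In model (1) we determine the minimum risk over all networks, with no constraint on the size or sign of the weights. It is the value of a rank-$N$ approximation problem for $B$ with a squared nuclear norm penalty of strength $(\pi-3)/N$ (applied separately to the two signs when $B$ is indefinite). The formula holds for every $d$, $N$ and $B$, up to an error $C\|B\|_{\op}^2$ with $C$ an absolute constant. For $B\succeq0$, every local minimum of a network with positive output weights and a linear skip connection attains this value, up to the same error. When $N$ is proportional to $d$, one-pass SGD from Gaussian initialization approaches it with $O(d^2\log^2d)$ samples, and needs no skip connection. As a consequence, trained networks beat their neural tangent model by an arbitrarily large factor at every ratio $N/d\ge1$. We also find the minimum risk in model (2), and prove that SGD approaches it when the covariances are ordered.
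\end{abstract}

\section{Introduction}

We observe i.i.d.\ pairs $(x_i,y_i)\in\R^d\times\R$ and look for a function $f$ with small prediction risk $\E\{(y-f(x))^2\}$. The two-layer networks with $N$ neurons form the class
\[
\cF_{\NN,N}=\Big\{f(x)=c+\sum_{i=1}^Na_i\,\sigma(\<w_i,x\>):\ c,a_i\in\R,\ w_i\in\R^d\Big\}.
\]
Drawing the $w_i$ at random and optimizing only the output weights gives the random features model ($\RF$). Linearizing in the $w_i$ gives the neural tangent model ($\NT$),
\[
\cF_{\NT,N}(W)=\Big\{f(x)=c+\sum_{i=1}^N\sigma'(\<w_i,x\>)\<z_i,x\>:\ c\in\R,\ z_i\in\R^d\Big\}.
\]
We write $R_{\RF,N}$, $R_{\NT,N}$, $R_{\NN,N}$ for the infimum of the risk over each class.

Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM19} computed these three quantities for quadratic targets and for Gaussian mixtures, in the limit $N/d\to\rho$. Their formulas measure exactly how much is gained by training the first layer. For $\NT$ and $\NN$, however, they need the activation $\sigma(z)=z^2$. A network is then just a symmetric matrix of rank at most $N$, and the best one is given by the Eckart--Young theorem \cite{EY36}. Moreover $\NT$ and $\NN$ coincide once $N\ge d$, and \cite{GMMM19} asks whether a separation survives for wider networks.

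With the ReLU, each neuron has Hermite components of all even degrees. The risk becomes a sum of infinitely many tensor approximation errors, large weights can produce cancellations, and bad local minima occur \cite{SS18}. The basic question about the trained network is therefore still to be answered:
\begin{quote}
\emph{What is the smallest risk that $N$ ReLU neurons can achieve, and does training find it?}
\end{quote}

\subsection{Summary of main results}

We answer this question in the two models of \cite{GMMM19}:
\begin{enumerate}
\item[(\QF)] $x\sim\normal(0,I_d)$ and $y=f_*(x)=b_0+\<x,Bx\>$, with $B$ symmetric;
\item[(\MG)] $y$ is uniform on $\{\pm1\}$ and $x\,|\,y\sim\normal(0,\Sigma+y\Delta)$.
\end{enumerate}
Throughout the paper
\[
\sigma(z)=\sqrt{8\pi}\,\max(z,0),\qquad \zeta=\pi-3 .
\]
The prefactor does not affect the function classes; it gives $\sigma$ the same second Hermite coefficient as $z^2$. As in \cite{GMMM19}, hidden units have no biases. We describe the results here for \QF\ with $B\succeq0$.

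\smallskip\noindent\emph{The optimal risk.} For all $d$, $N$ and $B\succeq0$ (Theorem \ref{thm:EY}),
\begin{equation}\label{eq:main}
R_{\NN,N}(f_*)=2\min_{S=S^\sT,\ \rank(S)\le N}\Big\{\|B-S\|_F^2+\frac{\pi-3}{N}\,\|S\|_*^2\Big\}+O(\|B\|_{\op}^2).
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm and the implied constant is absolute. Since $\Var(f_*)=2\|B\|_F^2$, the error is the contribution of a bounded number of eigenvalues. Setting the penalty to zero gives the result for quadratic activations. A ReLU network keeps at most $N$ leading eigenvalues, and it also soft-thresholds them.

\smallskip\noindent\emph{The landscape.} With positive output weights and a linear skip connection, every local minimum of the risk satisfies \eqref{eq:main} (Theorem \ref{thm:land}). No relation between $N$ and $d$ is needed. Up to a bounded total error, the neurons at a local minimum have equal norms and are incoherent, however uneven the spectrum of $B$ is.

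\smallskip\noindent\emph{Training.} Without the skip connection there are local minima that learn almost nothing (Remark \ref{rmk:bad}). When $N/d\to\rho$, SGD from Gaussian initialization avoids them and comes within $\delta d$ of \eqref{eq:main} after $O_\delta(d^2\log^2d)$ samples (Theorem \ref{thm:sgd}). It therefore competes with every network of the same width.

\smallskip\noindent\emph{The gap for wide networks.} For every $\rho\ge1$, the trained network is strictly better than $\NT$ as soon as the spectrum of $B$ has positive variance. The ratio of the two risks can be made arbitrarily large (Corollary \ref{cor:gap}). Thus the disappearance of the gap at $N=d$ is special to the quadratic activation.

\smallskip
The proofs rest on three observations. First, the degree-two part of a network is a partial trace of each higher even part. Partial traces contract the nuclear norm, so the higher parts cannot be small. Second, rotations that mix the neurons preserve the degree-two part, and the excess energy in the higher parts is nearly a subsolution of an eigenvalue equation for the Laplacian of these rotations. This forces it to be small at any local minimum. Third, a weighted sum of logarithms of principal minors gives a convergence rate for the limiting dynamics that does not deteriorate with $d$.

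Section \ref{sec:qf} states the results for quadratic functions and Section \ref{sec:mg} those for mixtures. The proofs are in the appendices.

\subsection{Further related work}

Much is now known about quadratic activations. This includes the landscape \cite{ABKPT25}, population gradient flow \cite{MBB24}, SGD \cite{BEVW25}, and empirical gradient flow at extensive width \cite{MBB26}. Erba et al.\ \cite{ETZK25} use the fact that explicit weight decay on a quadratic network is a nuclear norm penalty. In \eqref{eq:main} no regularizer is imposed, and the penalty comes from the activation. For linearized models, high-degree components are known to act as a ridge penalty \cite{GMMM19,GMMM21}; ours is the counterpart for trained networks.

For general activations at extensive width, Barbier et al.\ \cite{BCNPS25} predict by the replica method a phase of Bayesian learning in which student neurons do not align with those of a teacher, and only low-order combinations of the weights are learnt. Zhou, Barbier and Goldt \cite{ZBG26} study online SGD in the teacher--student model, including the plateau reached after the quadratic part is learnt. The idea that nearly orthogonal neurons behave like a quadratic model plus noise belongs to this line of work. We prove that, for quadratic targets, no other arrangement of neurons does better.

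Upper bounds of order $1/N$ go back to Maurey and Barron \cite{Bar93}; they do not identify the optimal risk for a given target. The expansion of the risk into tensor norms appears in \cite{GLM18,MM19}. Bounding a trace by rank and Frobenius norm is the argument of the Welch bound \cite{Wel74}, and Zhu and Ren \cite{ZR26} use it to prove depth separations with unrestricted weights.

Landscape and convergence results for ReLU networks mostly concern targets that are themselves small networks \cite{SS18,LMZ20,ZGJ21,ZBGL26}. The reduction from ReLU with a skip connection to the absolute value is in \cite{ZGJ21}, and \cite{ZBGL26} shows that a skip connection removes spurious minima for planar features. Our setting is not realizable, and the optimal risk can be a constant fraction of the variance. Our Laplacian argument is modelled on Grover's observation that local minima of a Laplacian eigenfunction lie below its mean \cite{Gro92}. The perturbation in Step 3 of the proof of Theorem \ref{thm:land} is standard for low-rank factorizations \cite{BM03}. The limiting dynamics is a variant of Oja's flow \cite{Oja82}.

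\section{Main results: quadratic functions}\label{sec:qf}

In this section $x\sim\normal(0,I_d)$ and $y=f_*(x)=b_0+\<x,Bx\>$. The eigenvalues of $B$ are $\lambda_1\ge\dots\ge\lambda_d$. Theorems \ref{thm:EY} and \ref{thm:land} need no further assumption. The asymptotic statements use the following.
\begin{itemize}
\item[{\bf A.}] $d\to\infty$, $N/d\to\rho\in(0,\infty)$, and $\|B\|_{\op}\le C_0$ for a constant $C_0$.
\end{itemize}

\subsection{Random features and neural tangent}

Since $\sigma(z)=z\sigma'(z)$, the $\RF$ class is contained in the $\NT$ class. A lower bound is all we need for these models. Let
\[
\mathsf m=\frac{\Tr(B)}d,\qquad \mathsf v=\frac{\|B\|_F^2}d-\mathsf m^2,\qquad \zeta'=\frac{\pi-2}4 .
\]
Note that $\zeta'\approx0.285$ exceeds $\zeta\approx0.142$.

\begin{proposition}\label{prop:NT}
Assume {\bf A} and let $w_i\sim_{iid}\normal(0,I_d/d)$. Then
\[
R_{\RF,N}(f_*)\ge R_{\NT,N}(f_*)\ge2d\Big\{\frac{\zeta\,\mathsf m^2}{\zeta+\rho}+\frac{\zeta'\,\mathsf v}{\zeta'+\rho}-o_{d,\P}(1)\Big\}.
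\]
\end{proposition}

\subsection{Neural network}

For $n\ge1$ define
\begin{equation}\label{eq:Lambda}
\Lambda^+_n(B)=\max_{s\in\R_{\ge0}^{n\wedge d}}\Big\{2\sum_i\lambda_is_i-\sum_is_i^2-\frac\zeta n\Big(\sum_is_i\Big)^2\Big\},
\end{equation}
and put $\Lambda^+_0=0$. By the KKT conditions the maximizer $s^\circ$ is given by
\begin{equation}\label{eq:soft}
s^\circ_i=(\lambda_i-\theta)_+,\qquad\theta=\frac\zeta n\sum_{i\le n\wedge d}(\lambda_i-\theta)_+,
\end{equation}
and $\Lambda_n^+(B)=\sum_i\lambda_is_i^\circ$. When $B$ is indefinite, the neurons must be divided between the two signs, so we set
\[
\Lambda_N(B)=\max_{0\le n\le N}\big\{\Lambda^+_n(B)+\Lambda^+_{N-n}(-B)\big\}.
\]

\begin{theorem}\label{thm:EY}
There is an absolute constant $C$ such that, for all $d,N\ge1$ and every symmetric $B$,
\[
0\le R_{\NN,N}(f_*)-2\big(\|B\|_F^2-\Lambda_N(B)\big)\le C\|B\|_{\op}^2 .
\]
\end{theorem}

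If $B\succeq0$ then $\Lambda_N=\Lambda_N^+$, and von Neumann's trace inequality turns this into \eqref{eq:main}. The error term is unavoidable. For $d=1$ the formula tends to zero as $N\to\infty$, whereas the risk is at least $2\zeta B^2/(1+\zeta)$.

To study optimization we set the output weights to one, as in \cite{GMMM19}:
\[
\hat f(x;W)=\sum_{i=1}^N\sigma(\<w_i,x\>),\qquad W=(w_1,\dots,w_N)\in\R^{d\times N}.
\]
By homogeneity this represents all networks with non-negative output weights. Write $r_i=\|w_i\|$, $u_i=w_i/r_i$ and $\bar r=N^{-1}\sum_ir_i$. The degree-two part of $\hat f$ is the centered quadratic form with matrix $S=\sum_ir_iu_iu_i^\sT$.

\begin{theorem}\label{thm:land}
There is an absolute constant $C$ such that the following holds for all $d,N\ge1$ and every symmetric $B$. Let $(W,\beta,c)$ be a local minimizer of
\[
R(W,\beta,c)=\E\big\{(f_*(x)-c-\<\beta,x\>-\hat f(x;W))^2\big\}.
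\]
Then
\[
0\le R(W,\beta,c)-2\big(\|B\|_F^2-\Lambda^+_N(B)\big)\le C\|B\|_{\op}^2.
\]
If in addition no $w_i$ vanishes, then, with $s^\circ$ given by \eqref{eq:soft} for $n=N$,
\begin{equation}\label{eq:structure}
\sum_{i\le N\wedge d}(\lambda_i(S)-s_i^\circ)^2+\sum_{i\le N}(r_i-\bar r)^2+\sum_{i\ne j}r_ir_j\<u_i,u_j\>^4\le C\|B\|_{\op}^2 .
\end{equation}
\end{theorem}

\begin{remark}\label{rmk:bad}
The linear term cannot be dropped from Theorem \ref{thm:land}. Take $B={\rm diag}(1,\frac14,\dots,\frac14)$ and fix $\beta=0$. For every $N$, the point $w_1=\dots=w_N=e_1/((2\pi-2)N)$, with the optimal $c$, is a local minimizer (Appendix \ref{app:land}). Its risk is $\Var(f_*)-1/(\pi-1)$, although $\Lambda_N^+(B)$ is of order $N\wedge d$.
\end{remark}

We next show that SGD finds the optimum without the linear term. Let
\[
L(W)=\min_c\E\{(y-c-\hat f(x;W))^2\}=\Var\big(y-\hat f(x;W)\big).
\]
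Each step uses two fresh samples $(x_k,y_k)$, $(x_k',y_k')$. Minimizing their total square loss over the offset leaves an unbiased estimate of $L$, and we take a gradient step on it:
\begin{equation}\label{eq:sgd}
W_{k+1}=W_k-\frac\eta2\,\nabla_W\Big(y_k-\hat f(x_k;W)-y_k'+\hat f(x_k';W)\Big)^2\Big|_{W=W_k}.
\end{equation}
The entries of $W_0$ are i.i.d.\ $\normal(0,1/d)$. We denote by $B_+$ the positive part of $B$.

\begin{theorem}\label{thm:sgd}
Assume {\bf A} and $\|B_+\|_F^2\ge d/C_0$. For every $\delta>0$ there exist $T,c_0>0$, depending only on $\delta,\rho,C_0$, with the following property. If $\eta=c_0/(d\log d)^2$ and $\ell=\lceil T/\eta\rceil$, then with probability tending to one
\[
0\le L(W_\ell)-2\big(\|B\|_F^2-\Lambda_N^+(B)\big)\le\delta d.
\]
In particular, if $B\succeq0$ then $L(W_\ell)\le R_{\NN,N}(f_*)+\delta d$.
\end{theorem}

Here $\Var(f_*)$ is of order $d$. We do not analyze the landscape or the joint training of networks whose output weights have both signs.

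We can now compare the regimes. Suppose $B\succeq0$ and $N\ge d$. Restricting \eqref{eq:Lambda} to multiples of $(\lambda_i)$ gives $\Lambda_N(B)\ge\|B\|_F^4/(\|B\|_F^2+\zeta\Tr(B)^2/N)$, and therefore
\[
\frac{R_{\NN,N}(f_*)}{2d}\le\min\Big\{\frac{\zeta(\mathsf m^2+\mathsf v)}{\zeta+\rho},\ \frac{\zeta\,\mathsf m^2}\rho\Big\}+o_d(1).
\]
Since $\zeta'\rho/(\zeta'+\rho)>\zeta$ for $\rho\ge1$, Proposition \ref{prop:NT} yields the following.

\begin{corollary}\label{cor:gap}
Assume {\bf A}, $N\ge d$, $B\succeq0$ and $\|B\|_F^2\ge d/C_0$. Then
\[
\frac{R_{\NT,N}-R_{\NN,N}}{2d}\ge\frac{(\zeta'-\zeta)\,\rho\,\mathsf v}{(\zeta+\rho)(\zeta'+\rho)}-o_{d,\P}(1),\qquad
\frac{R_{\NT,N}}{R_{\NN,N}}\ge\frac{\mathsf v}{\mathsf m^2}-o_{d,\P}(1).
\]
\end{corollary}

By Theorem \ref{thm:sgd}, SGD realizes this gap. For example, let $N=d$ and let $B$ be a projection of rank $d/10$. The trained network leaves $1.4\%$ of the variance unexplained, and $\NT$ leaves at least $21\%$.

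\section{Main results: mixture of Gaussians}\label{sec:mg}

Let $\P_{\Sigma,\Delta}$ be the law of $(x,y)$ in model \MG, with $\Sigma\succ0$, and put $\tilde\Delta=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. We work at the signal strength considered in \cite{GMMM19}.
\begin{itemize}
\item[{\bf M.}] $d\to\infty$, $N/d\to\rho\in(0,\infty)$, and $\|\tilde\Delta\|_{\op}\le C_0/\sqrt d$.
\end{itemize}

\begin{theorem}\label{thm:mg}
Under assumption {\bf M},
\[
R_{\NN,N}(\P_{\Sigma,\Delta})=\frac2{2+\Lambda_N(\tilde\Delta)}+o_d(1).
\]
\end{theorem}

The regression function $\E\{y\,|\,x\}$ is not a polynomial, so one might expect the high-degree components of the ReLU to help. The theorem shows that at these widths they only cost risk: the formula is the one for quadratic activations with the penalty added.

Convergence of SGD in this model was left open in \cite{GMMM19}. We prove it for the ReLU when the two covariances are ordered.

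\begin{theorem}\label{thm:mgsgd}
Assume {\bf M}, $\Sigma=I_d$, $\Delta\succeq0$ and $\|\Delta\|_F^2\ge1/C_0$. Run \eqref{eq:sgd} with the labels multiplied by $\sqrt d$. For every $\delta>0$ there exist $T,c_0>0$, depending only on $\delta,\rho,C_0$, such that for $\eta=c_0/(d\log d)^2$ and $\ell=\lceil T/\eta\rceil$, with probability tending to one,
\[
\min_c\E\big\{(y-c-d^{-1/2}\hat f(x;W_\ell))^2\big\}\le R_{\NN,N}(\P_{I,\Delta})+\delta .
\]
\end{theorem}

\appendix

\section{Technical background}

\subsection{The ReLU kernel}

We have $\sigma(z)=\sqrt{2\pi}\,(z+|z|)$. Under the standard Gaussian measure, $\sigma(z)=2+\sqrt{2\pi}\,z+(z^2-1)+\cdots$, where the remaining Hermite components have even degree at least four. For unit vectors $u,u'$ with $\<u,u'\>=t$, the covariance of $\sqrt{2\pi}\,|\<u,x\>|$ and $\sqrt{2\pi}\,|\<u',x\>|$ is $2K(t)$, where \cite{CS09}
\[
K(t)=2\big(\sqrt{1-t^2}+t\arcsin t-1\big)=\sum_{j\ge1}c_jt^{2j}.
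\]
From $K'(t)=2\arcsin t$ we get $c_1=1$, $c_2=1/12$, $c_j\ge1/(4j^3)$ and $\sum_jjc_j<\infty$. Put $\kappa(t)=K(t)-t^2$. Then $\kappa(1)=\zeta$ and $\kappa'(1)=\pi-2$. Positivity of the coefficients, and $\kappa''(t)=2(1-t^2)^{-1/2}-2$, give for $|t|\le1$
\begin{equation}\label{eq:kappa}
\tfrac1{12}t^4\le\kappa(t)\le t^4,\qquad|\kappa'(t)|\le2|t|^3,\qquad0\le t\kappa'(t)-2\kappa(t)\le t^4,\qquad(1-t^2)\kappa''(t)\le2t^2 .
\end{equation}

Every network can be written as $f=c+\sum_ia_i\sigma(\<u_i,\cdot\>)$ with unit vectors $u_i$. We associate to it
\[
t_{ij}=\<u_i,u_j\>,\qquad m=\sum_ia_iu_i,\qquad T_j=\sum_ia_i(u_iu_i^\sT)^{\otimes j},\qquad S=T_1,
\]
where $T_j$ is a symmetric $d^j\times d^j$ matrix of rank at most $N$. We also set
\[
F=\sum_{i,j}a_ia_j\kappa(t_{ij})=\sum_{j\ge2}c_j\|T_j\|_F^2,\qquad G=\|S\|_F^2+F=\sum_{i,j}a_ia_jK(t_{ij}).
\]
Hermite components of different degrees are orthogonal. Hence, for $x\sim\normal(0,I_d)$,
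\begin{equation}\label{eq:risk}
\Var(f_*-f)=2\pi\|m\|^2+2\big(\|B\|_F^2-2\<B,S\>+G\big).
\end{equation}
We call $2\<B,S\>-G$ the \emph{gain} of the network.

\subsection{Notation and concentration inequalities}

For a symmetric matrix $A$, we write $A=A_+-A_-$ for its decomposition into positive and negative parts, and $\lambda_i(A)$ for its eigenvalues in decreasing order. We abbreviate $b=\|B\|_{\op}$. The constants $C,c$ may change from line to line. They are absolute in Appendices \ref{app:lower}--\ref{app:upper}, and may depend on $\rho$ and $C_0$ elsewhere. The symbol $o_{d,\P}(1)$ denotes convergence to zero in probability, and `w.h.p.' means with probability tending to one.

Besides standard Gaussian estimates, we use the following two results.
\begin{itemize}
\item[(C1)] \cite[Chapter 5]{Mec19} If $O$ is Haar distributed on $SO(n)$, $n\ge3$, and $g$ is $M$-Lipschitz for the Frobenius norm, then $\P(|g(O)-\E g(O)|\ge u)\le2\exp(-cnu^2/M^2)$.
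\item[(C2)] \cite{Tro11} Let $Z_j\in\R^{d\times N}$ be martingale differences with $\|Z_j\|_{\op}\le M$. Suppose that the sums of conditional expectations $\sum_j\E_{j-1}Z_jZ_j^\sT$ and $\sum_j\E_{j-1}Z_j^\sT Z_j$ have operator norm at most $v$ almost surely. Then $\P(\|\sum_jZ_j\|_{\op}\ge u)\le(d+N)\exp\{-u^2/(2v+2Mu/3)\}$.
\end{itemize}

\section{Proofs for quadratic functions}

\subsection{Neural tangent model: proof of Proposition \ref{prop:NT}}

Write $z_i=\alpha_iu_i+h_i$ with $h_i\perp u_i$. Up to the offset, the corresponding element of $\cF_{\NT,N}$ is the derivative of $\hat f(\cdot\,;W)$ in the direction $(z_i)$. Its degree-two part therefore has matrix
\[
S_z=\sum_i\big(\alpha_iu_iu_i^\sT+u_ih_i^\sT+h_iu_i^\sT\big).
\]
Its part of degree at least four has squared norm $2\sum_{i,j}F_{ij}$. A direct computation gives $F_{ii}=\zeta\alpha_i^2+(\pi-2)\|h_i\|^2$. For $i\ne j$, differentiating $\|w_i\|\|w_j\|\kappa(t_{ij})$ once in each variable gives
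\[
F_{ij}=\kappa(t_{ij})\alpha_i\alpha_j+\kappa'(t_{ij})\big(\alpha_j\<h_i,u_j\>+\alpha_i\<h_j,u_i\>+\<h_i,h_j\>\big)+\kappa''(t_{ij})\<h_i,u_j\>\<h_j,u_i\>.
\]
Let $U=(u_1,\dots,u_N)$. W.h.p.\ $\|U\|_{\op}\le C$ and $\max_{i\ne j}|t_{ij}|\le d^{-1/3}$. Then $\sum_{j\ne i}|t_{ij}|^3\le Cd^{-1/3}$ and $\sum_j\<h_i,u_j\>^2\le C\|h_i\|^2$. It follows that $\sum_{i\ne j}|F_{ij}|\le Cd^{-1/3}\sum_i\|z_i\|^2$, so the risk is at least $2\|B-S_z\|_F^2+2(1-o_d(1))\sum_iF_{ii}$.

For any symmetric $Y$ we have $\|B-S_z\|_F^2\ge2\<Y,B-S_z\>-\|Y\|_F^2$. Substituting this and minimizing over $\alpha_i,h_i$,
\[
\frac{R_{\NT,N}}2\ge2\<Y,B\>-\|Y\|_F^2-(1+o_d(1))\sum_i\Big\{\frac{\<u_i,Yu_i\>^2}\zeta+\frac{\|Yu_i\|^2-\<u_i,Yu_i\>^2}{\zeta'}\Big\}.
\]
Take $Y=y_0I+y_1(B-\mathsf mI)$ with $y_0=\zeta\mathsf m/(\zeta+\rho)$ and $y_1=\zeta'/(\zeta'+\rho)$. By concentration on the sphere, $\<u_i,Yu_i\>=y_0+o_{d,\P}(1)$ and $\|Yu_i\|^2=y_0^2+y_1^2\mathsf v+o_{d,\P}(1)$, uniformly in $i$. The right-hand side is then $d(y_0\mathsf m+y_1\mathsf v-o_{d,\P}(1))$, as claimed.\qed

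\subsection{Neural network model: the lower bound in Theorem \ref{thm:EY}}\label{app:lower}

\begin{lemma}\label{lem:lower}
Suppose a network has at most $n$ positive and at most $n'$ negative coefficients $a_i$. Then, with the convention $0/0=0$,
\[
F\ge\zeta\Big\{\frac{\Tr(S_+)^2}n+\frac{\Tr(S_-)^2}{n'}\Big\},
\]
and its gain is at most $\Lambda_n^+(B)+\Lambda^+_{n'}(-B)$.
\end{lemma}

\begin{proof}
Each $T_j$ is the difference of two positive semidefinite matrices of ranks at most $n$ and $n'$. So it has at most $n$ positive and at most $n'$ negative eigenvalues. Let $\Pi$ be the projection onto the range of $S_+$. Since $\|u_i\|=1$,
\[
\Tr(S_+)=\<\Pi,S\>=\<\Pi\otimes I^{\otimes(j-1)},T_j\>\le\Tr\big((T_j)_+\big)\le\sqrt n\,\|(T_j)_+\|_F .
\]
In the same way $\Tr(S_-)\le\sqrt{n'}\,\|(T_j)_-\|_F$. Hence $\|T_j\|_F^2\ge\Tr(S_+)^2/n+\Tr(S_-)^2/n'$. Multiplying by $c_j$ and summing over $j\ge2$ proves the first claim, because $\sum_{j\ge2}c_j=\zeta$.

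The gain is consequently at most
\[
\Big\{2\<B,S_+\>-\|S_+\|_F^2-\frac\zeta n\Tr(S_+)^2\Big\}+\Big\{2\<-B,S_-\>-\|S_-\|_F^2-\frac\zeta{n'}\Tr(S_-)^2\Big\}.
\]
We have $\rank(S_+)\le n$ and $\<B,S_+\>\le\sum_i\lambda_i\lambda_i(S_+)$, so the first term is at most $\Lambda_n^+(B)$. The second is at most $\Lambda_{n'}^+(-B)$ for the same reason.
\end{proof}

By \eqref{eq:risk}, this proves the lower bounds in Theorems \ref{thm:EY}, \ref{thm:land} and \ref{thm:sgd}.

\subsection{Landscape: proof of Theorem \ref{thm:land}}\label{app:land}

At a local minimizer, $c$ and $\beta$ cancel the constant and linear parts of the residual. Their optimal values depend continuously on $W$, so $W$ is a local maximizer of the gain. Change variables by the homeomorphism $w_i\mapsto v_i=\sqrt{r_i}\,u_i$, and let $V=(v_1,\dots,v_N)$. Then
\[
S=VV^\sT,\qquad Q:=V^\sT V=\big(\sqrt{r_ir_j}\,t_{ij}\big)_{i,j\le N},\qquad\Tr(S)=N\bar r .
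\]
Separating the diagonal terms of $F$ gives
\begin{equation}\label{eq:E}
G=\|Q\|_F^2+\zeta N\bar r^2+E,\qquad E:=\zeta\sum_i(r_i-\bar r)^2+\sum_{i\ne j}r_ir_j\kappa(t_{ij})\ge0.
\end{equation}
Put $s=\|S\|_{\op}$, and note that
\begin{equation}\label{eq:row}
\sum_jr_jt_{ij}^2=\<u_i,Su_i\>\le s .
\end{equation}

Until Step 5 we assume that all $v_i$ are non-zero. Then $G$ is $C^2$ near $V$. Indeed, $\|\nabla t_{ij}\|^2=O(1-t_{ij}^2)$ locally and $t^{2k-2}(1-t^2)\le1/k$. So the first two derivatives of $t_{ij}^{2k}$ are $O(k)$, and $\sum_kkc_k<\infty$.

\medskip\noindent{\bf Step 1. Stationarity and the bound $s\le2b$.}
We can view $G=\sum_{i,j}Q_{ii}Q_{jj}K(Q_{ij}/\sqrt{Q_{ii}Q_{jj}})$ as a $C^1$ function of $Q$. Its gradient is $2H$, where
\begin{equation}\label{eq:H}
H=Q+\zeta\bar rI_N+Z-D .
\end{equation}
Here $D$ is diagonal, and
\[
Z_{ii}=\zeta(r_i-\bar r),\qquad Z_{ij}=\tfrac12\sqrt{r_ir_j}\,\kappa'(t_{ij})\quad(i\ne j),\qquad D_{ii}=\tfrac12\sum_{j\ne i}r_j\big(t_{ij}\kappa'(t_{ij})-2\kappa(t_{ij})\big)\ge0.
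\]
Thus $\nabla_VG=4VH$, and stationarity of the gain reads
\begin{equation}\label{eq:stat}
BV=VH .
\end{equation}
Adding and subtracting the terms with $j=i$, we can also write
\[
H=Q+\tfrac12\big(\sqrt{r_ir_j}\,\kappa'(t_{ij})\big)_{i,j\le N}-\tilde D,
\]
where $\tilde D$ is defined like $D$ but with the sum over all $j$. The middle matrix is positive semidefinite by the Schur product theorem. By \eqref{eq:kappa} and \eqref{eq:row}, $\tilde D\preceq(s/2)I$. Let $z$ be a unit vector with $Qz=sz$. Then \eqref{eq:stat} gives
\[
bs\ge\<Vz,BVz\>=\<Qz,Hz\>=s\<z,Hz\>\ge s^2/2 .
\]
Hence $s\le2b$.

\medskip\noindent{\bf Step 2. Rotating the neurons gives $E\le Cs^2$.}
For $p<q$ let $A_{pq}=e_pe_q^\sT-e_qe_p^\sT\in\R^{N\times N}$, and let $\partial_{pq}$ denote the derivative along $\vartheta\mapsto V\exp(\vartheta A_{pq})$. Define
\[
\cL=\sum_{p<q}\partial_{pq}^2,\qquad\Gamma(g,h)=\sum_{p<q}\partial_{pq}g\,\partial_{pq}h,\qquad\Gamma(g)=\Gamma(g,g).
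\]
These rotations fix $S$. By \eqref{eq:E} they change the gain only through the term $-E$. Local optimality therefore implies
\begin{equation}\label{eq:LE}
\cL E\ge0 .
\end{equation}

We now bound $\cL E$ from above. We have $\sum_{p<q}A_{pq}^2=-(N-1)I$ and $\sum_{p<q}A_{pq}QA_{pq}=Q-\Tr(Q)I$, which give
\begin{equation}\label{eq:LQ}
\cL Q=-2N(Q-\bar rI).
\end{equation}
Also $\partial_{pq}v_i=\pm v_l$ if $\{p,q\}=\{i,l\}$, and $\partial_{pq}v_i=0$ if $i\notin\{p,q\}$. So $\sum_{p<q}\<h,\partial_{pq}v_i\>^2\le s\|h\|^2$ for every $h\in\R^d$. In particular $\Gamma(r_i)\le4sr_i$. Since $\bar r$ is invariant and $r_i\le s$,
\begin{equation}\label{eq:Lvar}
\cL\sum_i(r_i-\bar r)^2\le-4N\sum_i(r_i-\bar r)^2+8Ns^2 .
\end{equation}

Next fix $i\ne j$, and put
\[
t=t_{ij},\qquad\chi=\tfrac12\log(r_ir_j),\qquad\omega=s\Big(\frac1{r_i}+\frac1{r_j}\Big),\qquad\xi=N\bar r\Big(\frac1{r_i}+\frac1{r_j}\Big).
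\]
We have $\|\nabla_{v_i}\chi\|^2=1/r_i$ and $\|\nabla_{v_i}t\|^2=(1-t^2)/r_i$. Hence $\Gamma(\chi)\le2\omega$, $\Gamma(t)\le2\omega(1-t^2)$ and $|\Gamma(\chi,t)|\le2\omega$. The diagonal entries of \eqref{eq:LQ} give
\[
\cL\chi=\frac12\sum_{l\in\{i,j\}}\Big(\frac{\cL r_l}{r_l}-\frac{\Gamma(r_l)}{r_l^2}\Big)=-2N+\xi+O(\omega).
\]
Since $Q_{ij}=e^\chi t$, the $(i,j)$ entry of \eqref{eq:LQ} reads $\cL t+t\cL\chi+t\Gamma(\chi)+2\Gamma(\chi,t)=-2Nt$. Thus $\cL t=-\xi t+O(\omega)$. By the chain rule and \eqref{eq:kappa},
\begin{align*}
\cL\big(r_ir_j\kappa(t)\big)&=r_ir_j\Big\{\kappa(t)\big(2\cL\chi+4\Gamma(\chi)\big)+\kappa'(t)\big(\cL t+4\Gamma(\chi,t)\big)+\kappa''(t)\Gamma(t)\Big\}\\
&=r_ir_j\Big\{-4N\kappa(t)-\xi\big(t\kappa'(t)-2\kappa(t)\big)+O(\omega t^2)\Big\}\\
&\le-4Nr_ir_j\kappa(t)+Cs(r_i+r_j)t^2 .
\end{align*}
If $|t|=1$, apply this computation to the partial sums of the series for $\kappa$. They obey the same upper bounds and the same sign condition, and the corresponding functions of $V$ converge in $C^2$.

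Summing over $i\ne j$ and using \eqref{eq:row} and \eqref{eq:Lvar}, we obtain $\cL E\le-4NE+CNs^2$. With \eqref{eq:LE} and Step 1, this gives
\begin{equation}\label{eq:Ebound}
E\le Cb^2 .
\end{equation}

\medskip\noindent{\bf Step 3. $\lambda_i\le\lambda_i(H)$ for all $i\le N\wedge d$.}
By \eqref{eq:stat}, the range $\mathcal V$ of $V$ is invariant under $B$, and so is $\mathcal V^\perp$. Moreover $HV^\sT=V^\sT B$, and $V^\sT$ is injective on $\mathcal V$. Hence the eigenvalues of $B|_{\mathcal V}$ are eigenvalues of $H$, with at least the same multiplicities. This proves the claim if $\mathcal V=\R^d$.

Otherwise, let $\mu$ be the largest eigenvalue of $B$ on $\mathcal V^\perp$, with unit eigenvector $e$. For a unit vector $z\in\R^N$, replace $V$ by $V+\vartheta ez^\sT$. This increases $\<B,S\>$ by $\vartheta^2\mu$ and changes $Q$ to $Q+\vartheta^2zz^\sT$. The gain changes by $2\vartheta^2(\mu-\<z,Hz\>)+o(\vartheta^2)$. Local optimality gives $H\succeq\mu I$.

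If $\lambda_i\le\mu$, the claim follows. If $\lambda_i>\mu$, then $\lambda_1,\dots,\lambda_i$ are all eigenvalues of $B|_{\mathcal V}$, hence of $H$, and it follows again.

\medskip\noindent{\bf Step 4. The gain is nearly optimal.}
For any real $a$ we have $(\zeta/N)a^2\ge2\zeta\bar ra-\zeta N\bar r^2$. Apply this in \eqref{eq:Lambda} with $a=\sum_is_i$, and maximize over each coordinate. By Step 3, \eqref{eq:H} and $D\succeq0$, we have $\lambda_i-\zeta\bar r\le\lambda_i(Q+Z)$. Therefore
\[
\Lambda_N^+(B)\le\sum_{i\le N\wedge d}(\lambda_i-\zeta\bar r)_+^2+\zeta N\bar r^2\le\|Q+Z\|_F^2+\zeta N\bar r^2\le G+2\<Q,Z\>+\|Z\|_F^2 .
\]
By \eqref{eq:kappa},
\[
\<Q,Z\>=\zeta\sum_i(r_i-\bar r)^2+\frac12\sum_{i\ne j}r_ir_jt_{ij}\kappa'(t_{ij})\le CE,\qquad\|Z\|_F^2\le CE .
\]
Stationarity under rescaling of $V$ gives $\<B,S\>=G$, so the gain equals $G$. By \eqref{eq:Ebound}, it is at least $\Lambda_N^+(B)-Cb^2$. This is the bound on the risk.

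The gain is at most the objective of \eqref{eq:Lambda} evaluated at $(\lambda_i(S))_i$. By strong concavity, that value is at most $\Lambda_N^+(B)-\sum_i(\lambda_i(S)-s_i^\circ)^2$. Together with \eqref{eq:Ebound}, this proves \eqref{eq:structure}.

\medskip\noindent{\bf Step 5. Vanishing neurons.}
The gain is a concave quadratic function of the measure $\nu=\sum_ir_i\delta_{u_i}$. Suppose some $w_i$ is zero. Then the derivative of the gain is non-positive in the direction $\delta_u$ for every unit vector $u$, and it is zero in the direction $\nu$. So $\nu$ maximizes the gain over all non-negative measures.

If $\nu\ne0$, split one non-zero neuron into parallel copies that replace the vanishing ones. This gives a global maximizer with the same $\nu$ and no vanishing neuron, to which Steps 1--4 apply. If $\nu=0$, then $\<u,Bu\>\le0$ for all $u$, so $\Lambda_N^+(B)=0$, which equals the gain.\qed

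\begin{proof}[Proof of Remark \ref{rmk:bad}]
By \eqref{eq:risk}, half of the risk without the linear term is
\[
\|B\|_F^2-2\int\<u,Bu\>\,\nu(\de u)+\iint\big(\pi\<u,u'\>+K(\<u,u'\>)\big)\,\nu(\de u)\,\nu(\de u'),
\]
which is convex in $\nu$. At $\nu_0=\delta_{e_1}/(2\pi-2)$ its first variation is $2\psi(\<u,e_1\>)$, where
\[
\psi(t)=\frac{\pi t+K(t)}{2\pi-2}-\frac{1+3t^2}4 .
\]
We have $\psi(1)=0$ and $\psi'(1)=\pi/(\pi-1)-3/2<0$, so $\psi(t)\ge0$ for $t\le1$ close to $1$. By convexity, every non-negative $\nu$ supported near $e_1$ has at least the risk of $\nu_0$. That risk is $2\|B\|_F^2-1/(\pi-1)$.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:EY}}\label{app:upper}

We first check that $\Lambda_n^+-\Lambda_{n-1}^+\le(1+\zeta)b^2$. Pad $s^\circ$ with zeros to length $n$ and delete its last coordinate. This loses at most $b^2$ in the first two terms of \eqref{eq:Lambda}. Since $s_i^\circ\le b$, the penalty grows by at most $\zeta(\frac1{n-1}-\frac1n)(n-1)^2b^2\le\zeta b^2$ for $n\ge2$, and does not grow for $n=1$.

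It follows that $\Lambda_N\le\Lambda_{N-2}+Cb^2$ for $N\ge2$, and that a constant predictor suffices for $N\le2$.

For $N\ge3$, choose $n+n'=N-2$ attaining $\Lambda_{N-2}(B)$. Over networks with $n$ non-negative coefficients the gain attains its maximum, because $F\ge\zeta\sum_ir_i^2$. Let $f_1$ be a maximizer for $B$ with $n$ neurons, and $f_2$ a maximizer for $-B$ with $n'$ neurons. By Theorem \ref{thm:land}, their gains are at least $\Lambda_n^+(B)-Cb^2$ and $\Lambda_{n'}^+(-B)-Cb^2$.

Since $K\ge0$, the cross terms in $G$ for the network $f_1-f_2$ are non-positive. So the gain of $f_1-f_2$ is at least the sum of the two gains, which is at least $\Lambda_N(B)-Cb^2$. Finally, add the two neurons
\[
-\tfrac12\big(\sigma(\<m,x\>)-\sigma(\<-m,x\>)\big)=-\sqrt{2\pi}\,\<m,x\>.
\]
They cancel the linear part and change nothing else. The bound now follows from \eqref{eq:risk}.\qed

\medskip
For later use, note that by Steps 1 and 5 above, the neurons of $f_1-f_2$ satisfy
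\begin{equation}\label{eq:absS}
\Big\|\sum_i|a_i|u_iu_i^\sT\Big\|_{\op}\le4b .
\end{equation}

\subsection{Dynamics: proof of Theorem \ref{thm:sgd}}\label{app:sgd}

We write the proof so that it also covers Theorem \ref{thm:mgsgd}. In model \MG\ we set $B=\sqrt d\,\Delta$, and $y=\pm\sqrt d$ denotes the rescaled label. Define
\[
\begin{array}{lll}
(\QF):&\varphi(z)=\|B\|_F^2/d-2z,&L_*=2\big(\|B\|_F^2-\Lambda_N^+(B)\big),\\[3pt]
(\MG):&\varphi(z)=(1-z)^2/2,&L_*=2d\big/\big(2+\Lambda_N^+(B)/d\big).
\end{array}
\]
In both cases $\varphi$ is convex. For $X\in\R^{d\times N}$, $X\neq0$, put
\[
r=\frac{\|X\|_F}{\sqrt N},\qquad\bar S=\frac{XX^\sT}r,\qquad\bar G(X)=\|\bar S\|_F^2+\zeta\|X\|_F^2,\qquad\bar L(X)=2d\,\varphi\Big(\frac{\<B,\bar S\>}d\Big)+2\bar G(X).
\]
Note that $\Tr(\bar S)=Nr$. With $\alpha=-\frac12\varphi'(\<B,\bar S\>/d)$, differentiation gives
\begin{equation}\label{eq:grad}
\nabla\bar L(X)=-\frac8r(\alpha B-\bar S-\gamma I)X,\qquad\gamma=\frac{\<\alpha B-\bar S,\bar S\>}{2Nr}+\frac{\zeta r}2 .
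\end{equation}
Let $P=I_N-\ones\ones^\sT/N$, and let $X_t$ solve
\[
\dot X_t=-\nabla\bar L(X_t),\qquad X_0=W_0P .
\]
By \eqref{eq:grad}, $X_t\ones=0$ and $\nabla\bar L(X_t)\ones=0$ for all $t$. We first show that this flow reaches $L_*$, and then that SGD follows it.

\subsubsection{Convergence of the limiting flow}

\begin{lemma}\label{lem:flow}
W.h.p., for all $t>0$,
\[
\|X_t\|_{\op}\le C,\qquad r(X_t)\ge c,\qquad\bar L(X_t)\le L_*+C+Cd/t .
\]
\end{lemma}

\begin{proof}
W.h.p.\ $\|X_0\|_{\op}\le C$ and $r(X_0)\ge1/2$, so $\bar L(X_0)\le Cd$. Since $\bar L$ decreases along the flow, $|\alpha|\le C$ at all times.

\medskip\noindent{\bf Step 1. A priori bounds.}
Change time by $\de\tau=8\,\de t/r$, and use primes for derivatives in $\tau$. Then $X'=(\alpha B-\bar S-\gamma I)X$. Differentiating $Nr^2=\|X\|_F^2$ gives
\begin{equation}\label{eq:radial}
\<\alpha B-\bar S,\bar S\>=2Nr'+\zeta Nr^2,\qquad\gamma=\zeta r+r'/r .
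\end{equation}
Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\bar S$. As $\Tr(\bar S)=Nr$ and $\rank(\bar S)\le N$, we have $r\le s_1$ and $r'/r\ge-(C+s_1+\zeta r)/2$. Furthermore,
\[
\bar S'=(\alpha B-\bar S-\zeta rI)\bar S+\bar S(\alpha B-\bar S-\zeta rI)-3(r'/r)\bar S .
\]
Hence $s_1'\le s_1(C-s_1/2)$ almost everywhere. We conclude that, for all $\tau\geq 0$,
\begin{equation}\label{eq:apriori}
s_1\le C,\qquad\|X\|_{\op}^2=rs_1\le C,\qquad\tfrac12e^{-C\tau}\le r\le C .
\end{equation}

\medskip\noindent{\bf Step 2. A Lyapunov function.}
For finitely supported sequences define
\[
q(s,\tilde s)=\sum_is_i\tilde s_i+\frac\zeta N\Big(\sum_is_i\Big)\Big(\sum_i\tilde s_i\Big),\qquad\Phi(s)=2d\,\varphi\Big(\frac{\<\lambda,s\>}d\Big)+2q(s,s).
\]
The form $q$ is positive semidefinite, and $\bar G(X)=q(s,s)$ for $s=(s_i)$.

The maximizer \eqref{eq:soft} satisfies $\<\lambda,s^\circ\>=q(s^\circ,s^\circ)=\Lambda_N^+(B)$. Thus $\Phi$ takes the value $L_*$ at $s^\circ$ in model \QF, and at $s^\circ/(2+\Lambda_N^+(B)/d)$ in model \MG. Let $s^*$ be this vector truncated to its first $p=(N-1)\wedge d$ coordinates. At most one coordinate is removed, so
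\[
C\ge s_1^*\ge\dots\ge s_p^*\ge s^*_{p+1}=0,\qquad\Phi(s^*)\le L_*+C .
\]

Work in a basis in which $B={\rm diag}(\lambda_1,\dots,\lambda_d)$. Let $Y_k$ consist of the first $k$ rows of $rX$, and define
\[
\Psi=\sum_{k=1}^p(s_k^*-s^*_{k+1})\log\det(Y_kY_k^\sT).
\]
By \eqref{eq:radial},
\[
Y_k'={\rm diag}(\alpha\lambda_i-\zeta r)_{i\le k}\,Y_k-Y_k\,X^\sT X/r .
\]
This equation preserves the rank of $Y_k$, which is almost surely $k$ at time zero. Let $\Pi_k$ be the projection onto the row space of $Y_k$. By Ky Fan's inequality,
\[
\big(\log\det(Y_kY_k^\sT)\big)'=2\sum_{i\le k}(\alpha\lambda_i-\zeta r)-2\<\Pi_k,X^\sT X/r\>\ge2\sum_{i\le k}(\alpha\lambda_i-\zeta r-s_i).
\]
Summing by parts, and using $\sum_is_i=Nr$,
\[
\Psi'\ge2\alpha\<\lambda,s^*\>-2q(s,s^*)\ge2\alpha\<\lambda,s^*\>-q(s,s)-q(s^*,s^*).
\]
By \eqref{eq:radial}, $\alpha\<B,\bar S\>=q(s,s)+2Nr'$. Convexity of $\varphi$ now gives
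\begin{equation}\label{eq:regret}
\tfrac12\big(\bar L(X)-\Phi(s^*)\big)\le2\alpha\<\lambda,s^*\>-2\alpha\<B,\bar S\>+q(s,s)-q(s^*,s^*)\le\Psi'-4Nr' .
\end{equation}

\medskip\noindent{\bf Step 3. Integration.}
By \eqref{eq:apriori}, $\Psi\le C\sum_is_i^*\le Cd$ at all times. The rows of $X_0$ are independent isotropic Gaussian vectors in $\ones^\perp$. Gram--Schmidt orthogonalization gives
\[
\Psi(0)=\sum_{i\le p}s_i^*\log\big(r(X_0)^2\chi^2_{N-i}/d\big)
\]
with independent chi-square variables. We have $\E\log\chi_n^2\ge\log n-C$, $\Var(\log\chi_n^2)\le C$ and $\sum_{n\le d}\log(d/n)\le d$. By Chebyshev's inequality, $\Psi(0)\ge-Cd$ w.h.p.

Integrating \eqref{eq:regret} and using monotonicity of $\bar L$, we find
\[
\bar L\le L_*+C+Cd/\tau .
\]

It remains to compare $t$ with $\tau$. Taking $s_i=(\lambda_i)_+/(1+\zeta)$ in \eqref{eq:Lambda} shows that $\Lambda_N^+(B)\ge\sum_{i\le N\wedge d}(\lambda_i)_+^2/(1+\zeta)\ge cd$. So $L_*\le2d\varphi(0)-cd$. On the other hand, convexity of $\varphi$ gives $\bar L\ge2d\varphi(0)-CNr$. Therefore $r\ge c$ once $\tau$ exceeds a constant. By \eqref{eq:apriori}, such a bound holds at earlier times too. Thus $c\le\de\tau/\de t\le C$, and the lemma follows.
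\end{proof}

\subsubsection{Approximation of the risk}

For $M\ge1$ let $\cW_M=\{W:\|W\|_{\op}\le M,\ r(W)\ge1/M\}$. Define
\[
\eps(W)=\max_{A\in\{I,B,WW^\sT\}}\ \max_{i,j\le N}\Big|\<w_i,Aw_j\>-\delta_{ij}\frac{\Tr(W^\sT AW)}N\Big| .
\]
On $\cW_M$, the maps $\eps$, $\bar G/d$, $\bar L/d$, $\nabla\bar G$ and $\nabla\bar L$ are bounded and Lipschitz in operator norm, uniformly in $d$. This is because they are built from products of bounded matrices, their entries and normalized traces, and $1/r$.

The next lemma contains all that we need to know about $L$. Its constants depend on $M$.

\begin{lemma}\label{lem:compare}
Write $L(W)=2\pi\|W\ones\|^2+L_e(W)$. There is $\eps_0>0$ such that the following holds for $W\in\cW_M$, whenever $\max(\eps(W),d^{-1/2})\le\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] $|L_e(W)-\bar L(W)|\le C\eps d$ and $\|\nabla L_e(W)-\nabla\bar L(W)\|_{\op}\le C\eps$.
\item[(b)] The centered residual $y-\hat f(x;W)-\E\{y-\hat f(x;W)\}$ has $L^p$ norm at most $C\sqrt{pd}$, for $2\le p\le d$.
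\end{enumerate}
\end{lemma}

\begin{proof}[Proof for model \QF]
Write $g\approx h$ if, at $W$, the values of $g$ and $h$ differ by at most $C\eps d$, and their gradients differ by at most $C\eps$ in operator norm. By \eqref{eq:risk}, part (a) follows from
\begin{equation}\label{eq:approx}
\<B,S\>\approx\<B,\bar S\>,\qquad G\approx\bar G .
\end{equation}
We have $r_i=r+O(\eps)$ for all $i$. With $U=(u_1,\dots,u_N)$, this gives
\[
\|U-W/r\|_{\op}\le C\eps,\qquad\|S-\bar S\|_{\op}\le C\eps,\qquad\max_{i\ne j}|t_{ij}|\le C\eps .
\]
For a fixed symmetric matrix $A$,
\[
\nabla_{w_i}\<A,S\>=2Au_i-\<u_i,Au_i\>u_i,\qquad\nabla_{w_i}\<A,\bar S\>=2A\frac{w_i}r-\frac{\<A,\bar S\>}{Nr}\,\frac{w_i}r .
\]
For $A\in\{B,\bar S\}$, the definition of $\eps(W)$ gives $\<u_i,Au_i\>=\<A,\bar S\>/(Nr)+O(\eps)$. Hence $\<B,S\>\approx\<B,\bar S\>$ and $\|S\|_F^2\approx\|\bar S\|_F^2$.

Next, $F=\zeta\|W\|_F^2+F_1$ with $F_1=\sum_{i\ne j}r_ir_j\kappa(t_{ij})$, and
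\[
\nabla_{w_i}F_1=2\sum_{j\ne i}r_j\Big\{\kappa'(t_{ij})u_j+\big(\kappa(t_{ij})-t_{ij}\kappa'(t_{ij})\big)u_i\Big\}.
\]
For each $i$ we have $\sum_{j\ne i}|t_{ij}|^3\le C\eps\|U\|_{\op}^2\le C\eps$. So $\nabla F_1$ is $U$ times a matrix whose absolute row and column sums are at most $C\eps$, and $0\le F_1\le C\eps N$. Thus $F_1\approx0$, which proves \eqref{eq:approx}.

For (b), the function $\hat f(\cdot\,;W)$ is Lipschitz with constant $C\|W\|_{\op}\sqrt N$, so Gaussian concentration applies to it. By the Hanson--Wright inequality, $\|y-\E y\|_{L^p}\le C(\sqrt p\,\|B\|_F+pb)$.
\end{proof}

The proof for model \MG\ is in Appendix \ref{app:mgsgd}.

\subsubsection{SGD follows the limiting flow}

Fix $T\ge1$. The term $2\pi\|W\ones\|^2$ relaxes much faster than the rest of the risk, and we treat it exactly. Put
\[
\varrho=1-4\pi\eta N\in(0,1),\qquad J=I_N-4\pi\eta\ones\ones^\sT=P+\varrho\,\frac{\ones\ones^\sT}N,\qquad\bar W_k=X_{k\eta}+\varrho^kW_0\frac{\ones\ones^\sT}N .
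\]

\medskip\noindent{\bf Step 1. The reference path is incoherent.}
By Lemma \ref{lem:flow}, there is a constant $M$ such that w.h.p.\ $\bar W_k\in\cW_M$ for all $k$. Let $O$ be an independent Haar distributed rotation of $\R^N$ that fixes $\ones$. Then $W_0O$ has the same law as $W_0$. Replacing $W_0$ by $W_0O$ replaces $\bar W_k$ by $\bar W_kO$, and leaves $\bar W_k\bar W_k^\sT$ unchanged.

Condition on $W_0$, and let $\Theta=\bar W_k^\sT A\bar W_k$ for one of the three matrices $A$ in the definition of $\eps$. Then $\|\Theta\|_{\op}\le C$, and
\[
\E_O\{O^\sT\Theta O\}=\frac{\Tr(P\Theta)}{N-1}P+\frac{\<\ones,\Theta\ones\>}{N^2}\ones\ones^\sT .
\]
This equals $(\Tr(\Theta)/N)I$ up to $O(1/N)$ in each entry. Each entry of $O^\sT\Theta O$ is $C$-Lipschitz in $O$. By (C1) and a union bound over the entries and over $k\le\ell\le d^3$, w.h.p.
\begin{equation}\label{eq:inc}
\max_{k\le\ell}\eps(\bar W_k)\le d^{-1/4}.
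\end{equation}

From now on we condition on a $W_0$ with these properties. Let $\omega_k=\|W_k-\bar W_k\|_{\op}$, so that $\omega_0=0$. Let $k_*$ be the first $k$ with $\omega_k>\eps_1$, where $\eps_1$ is a small constant. For $k<k_*$, $k\le\ell$, we have $W_k\in\cW_{2M}$ and $\eps(W_k)\le d^{-1/4}+C\omega_k$. So Lemma \ref{lem:compare} applies to $W_k$.

\medskip\noindent{\bf Step 2. The gradient noise.}
Write \eqref{eq:sgd} as $W_{k+1}=W_k-\eta g_k$. Omitting the index $k$,
\[
g=-\Xi\,\big(x\,\sigma'(W^\sT x)^\sT-x'\sigma'(W^\sT x')^\sT\big),\qquad\E\{g\,|\,W\}=\nabla L(W),
\]
where $\Xi$ is the difference of the two residuals. Before time $k_*$ we have $\|\Xi\|_{L^p}\le C\sqrt{pd}$. Since $\|\sigma'(W^\sT x)\|\le C\sqrt N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var1}
\|\E\,gg^\sT\|_{\op}\le Cd^2,\qquad\E\|g\|_{\op}^2\le Cd^3 .
\end{equation}

Let $\varsigma={\rm sign}(W^\sT x)$, so that $P\sigma'(W^\sT x)=\sqrt{2\pi}\,P\varsigma$. The Gaussian vector $W^\sT x$ (conditionally on the class, in model \MG) has a correlation matrix of bounded operator norm. The matrix $\E\,\varsigma\varsigma^\sT$ is obtained by applying $\frac2\pi\arcsin$ to its entries, so it is a convex combination of its Hadamard powers. By Schur's inequality, $\|\E\,\varsigma\varsigma^\sT\|_{\op}\le C$.

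For a unit vector $z$ we also have $\<\varsigma,z\>^2\le N$. H\"older's inequality, with $p=\log d$ and conjugate exponent $p'$, gives
\[
\E\{\Xi^2\|x\|^2\<\varsigma,z\>^2\}\le Cpd^2\,(CN^{p'-1})^{1/p'}\le Cd^2\log d .
\]
Hence
\begin{equation}\label{eq:var2}
\|P\,\E\{g^\sT g\}P\|_{\op}\le Cd^2\log d .
\end{equation}

For $k\le\ell$ define
\[
\mathcal M_k=\eta\sum_{j<k\wedge k_*}\big(\nabla L(W_j)-g_j\big)J^{k-1-j}.
\]
By Markov's inequality for a high moment, the event $|\Xi|(\|x\|+\|x'\|)>d^{5/4}$ has conditional probability at most $d^{-100}$ at each step. Set $g_j$ to zero on this event and recenter. W.h.p.\ this changes all the $\mathcal M_k$ by $o_d(1)$.

For fixed $k$, the new summands are martingale differences of norm at most $C\eta d^{7/4}\le Cd^{-1/4}$ (we may take $c_0\le1$). Recall that $J^n=P+\varrho^n\ones\ones^\sT/N$. By \eqref{eq:var1} and \eqref{eq:var2}, we can apply (C2) with
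\[
v=C\eta^2\Big(\ell d^2\log d+d^3\sum_{n\ge0}\varrho^{2n}\Big)\le CT\eta d^2\log d=\frac{CTc_0}{\log d}.
\]
Given $u>0$, choose $c_0$ small enough, depending on $u$ and $T$, that the probability in (C2) is at most $d^{-10}$. A union bound shows that w.h.p.\ $\max_{k\le\ell}\|\mathcal M_k\|_{\op}\le u+o_d(1)$.

\medskip\noindent{\bf Step 3. Gronwall's inequality.}
The update can be written as
\[
W_{k+1}=W_kJ-\eta\nabla L_e(W_k)+\eta(\nabla L(W_k)-g_k).
\]
We have $W_0J^k=X_0+\varrho^kW_0\ones\ones^\sT/N$ and $\nabla\bar L(X_t)J=\nabla\bar L(X_t)$. Also $X_{k\eta}=X_0-\eta\sum_{j<k}\nabla\bar L(X_{j\eta})+O(T\eta)$ in operator norm. Therefore, for $k\le k_*\wedge\ell$,
\[
W_k-\bar W_k=\eta\sum_{j<k}\big(\nabla\bar L(X_{j\eta})-\nabla L_e(W_j)\big)J^{k-1-j}+\mathcal M_k+O(T\eta).
\]
By Lemma \ref{lem:compare}, \eqref{eq:inc} and the Lipschitz property of $\nabla\bar L$, the $j$-th term of the sum has norm at most $C(\omega_j+\varrho^j+d^{-1/4})$. Since $\eta\sum_j\varrho^j\le1/N$,
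\[
\omega_k\le C\eta\sum_{j<k}\omega_j+u+o_d(1),\qquad\text{and hence}\qquad\omega_k\le2ue^{CT}.
\]
If $u$ is small enough that $2ue^{CT}<\eps_1$, this forces $k_*>\ell$.

Finally, $\|W_\ell\ones\|\le\sqrt N(\omega_\ell+C\varrho^\ell)$ and $\varrho^\ell\le e^{-4\pi NT}$. Lemmas \ref{lem:flow} and \ref{lem:compare} give
\[
L(W_\ell)\le\bar L(X_{\ell\eta})+Cd\big(\omega_\ell+o_d(1)\big)\le L_*+Cd\big(T^{-1}+ue^{CT}+o_d(1)\big).
\]
Choose $T$ large, then $u$ small, then $c_0$ as in Step 2. We obtain $L(W_\ell)\le L_*+\delta d$ w.h.p., which proves Theorem \ref{thm:sgd}.\qed

\section{Proofs for mixture of Gaussians}

The class $\cF_{\NN,N}$ is invariant under invertible linear changes of variable, so we may assume $\Sigma=I$. Put $\Sigma_\pm=I\pm\Delta$. For a network $f$, let $\mu_\pm$ and $v_\pm$ be its mean and variance under $\normal(0,\Sigma_\pm)$. Set $\bar\mu=(\mu_+-\mu_-)/2$ and $\bar v=(v_++v_-)/2$. Conditioning on the class gives
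\begin{equation}\label{eq:mgrisk}
\Var(y-f(x))=(1-\bar\mu)^2+\bar v .
\end{equation}

\subsection{Neural network model: proof of Theorem \ref{thm:mg}}

Minimizing \eqref{eq:mgrisk} over multiples of a non-constant $f$ gives $1/(1+\bar\mu^2/\bar v)$. So we must show that
\[
\sup_f\frac{\bar\mu^2}{\bar v}=\frac12\Lambda_N(\Delta)+o_d(1).
\]
Note that $\Lambda_N(\Delta)\le\|\Delta\|_F^2\le C_0^2$.

\medskip\noindent{\bf Step 1. Upper bound on the ratio.}
Write $f(\Sigma_+^{1/2}z)=c+\sum_ia_i\sigma(\<u_i,z\>)$ with unit vectors $u_i$, and define $S$, $T_j$ and $G$ from this representation. In the variable $z$, the first class is standard Gaussian. The second has covariance $I+\Omega$, where $\Omega=-2\Delta(I+\Delta)^{-1}$. Therefore
\[
v_+\ge2G=2\sum_{j\ge1}c_j\|T_j\|_F^2,\qquad
\bar\mu=\sum_ia_i\Big(1-\sqrt{1+\<u_i,\Omega u_i\>}\Big)=-\sum_{j\ge1}\binom{1/2}j\<\Omega^{\otimes j},T_j\>.
\]
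Since $\rank(T_j)\le N$ and $c_j\ge1/(4j^3)$,
\[
|\<\Omega^{\otimes j},T_j\>|\le\|\Omega\|_{\op}^j\sqrt N\,\|T_j\|_F\le(C/\sqrt d)^j\sqrt{2Nj^3v_+}.
\]
Also $\|\Omega+2\Delta\|_F\le C/\sqrt d$. Summing over $j\ge2$, we get $|\bar\mu-\<\Delta,S\>|\le C\sqrt{v_+/d}$.

Lemma \ref{lem:lower}, applied to all multiples of the network, gives $\<\Delta,S\>^2\le\Lambda_N(\Delta)\,G$. Hence
\[
\bar\mu^2\le\big(\tfrac12\Lambda_N(\Delta)+Cd^{-1/2}\big)v_+ .
\]
Exchanging the classes gives the same bound with $v_-$, because $\Lambda_N(-\Delta)=\Lambda_N(\Delta)$. Averaging the two bounds completes this step.

\medskip\noindent{\bf Step 2. A matching network.}
By passing to subsequences we may assume $\Lambda_N(\Delta)\ge c>0$; if it tends to zero there is nothing to prove. Let $f$ be the network of Appendix \ref{app:upper} for $B=\sqrt d\,\Delta$. It has no odd part, so up to a constant $f(x)=\sqrt{2\pi}\sum_ia_i|\<u_i,x\>|$. It satisfies \eqref{eq:absS} and
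\[
2\<B,S\>-G\ge d\Lambda_N(\Delta)-C .
\]
In particular $\sum_i|a_i|\le Cd$ and $\<B,S\>\ge cd$. It follows that $G\ge\<B,S\>^2/\|B\|_F^2\ge cd$. A Taylor expansion gives
\[
\bar\mu=\sum_ia_i\Big(\sqrt{1+\<u_i,\Delta u_i\>}-\sqrt{1-\<u_i,\Delta u_i\>}\Big)=d^{-1/2}\big(\<B,S\>+O(1)\big).
\]

We have $v_\pm=2\sum_{i,j}\tilde a_i\tilde a_jK(\tilde t_{ij})$. Here $\tilde a_i=a_i\|\Sigma_\pm^{1/2}u_i\|=a_i(1+O(d^{-1/2}))$, and $\tilde t_{ij}=\<\tilde u_i,\tilde u_j\>$ with $\tilde u_i=\Sigma_\pm^{1/2}u_i/\|\Sigma_\pm^{1/2}u_i\|$. By \eqref{eq:absS}, the matrices with columns $|a_i|^{1/2}u_i$ and $|a_i|^{1/2}\tilde u_i$ have bounded operator norm, and their difference has operator norm $O(d^{-1/2})$. Comparing their Gram matrices,
\[
\sum_{i,j}|a_ia_j|(t_{ij}-\tilde t_{ij})^2\le C,\qquad\sum_{i,j}|a_ia_j|(t_{ij}^2+\tilde t_{ij}^2)\le Cd .
\]
Now $K(t)\le2t^2$ and $|K(t)-K(\tilde t)|\le\pi(|t|+|\tilde t|)|t-\tilde t|$. By Cauchy--Schwarz, $v_\pm=2G+O(\sqrt d)$. Therefore
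\[
\frac{\bar\mu^2}{\bar v}=(1+o_d(1))\frac{\<B,S\>^2}{2dG}\ge(1+o_d(1))\frac{2\<B,S\>-G}{2d}\ge\frac12\Lambda_N(\Delta)-o_d(1).
\]
This proves the theorem.\qed

\subsection{Dynamics: proof of Theorem \ref{thm:mgsgd}}\label{app:mgsgd}

Recall that $B=\sqrt d\,\Delta$ and that the labels are now $\pm\sqrt d$.

\begin{proof}[Proof of Lemma \ref{lem:compare} for model \MG]
By \eqref{eq:risk}, the class variances of $\hat f(\cdot\,;W)$ are
\[
v_\pm=2\pi\|\Sigma_\pm^{1/2}W\ones\|^2+2G(\Sigma_\pm^{1/2}W).
\]
The first terms average to $2\pi\|W\ones\|^2$. Rescaling the labels in \eqref{eq:mgrisk}, we obtain
\[
L_e(W)=2d\,\varphi\big(\bar\mu/\sqrt d\big)+G(\Sigma_+^{1/2}W)+G(\Sigma_-^{1/2}W).
\]
We have $\|\Sigma_\pm^{1/2}-I\|_{\op}\le Cd^{-1/2}\le C\eps$, so $\eps(\Sigma_\pm^{1/2}W)\le C\eps$. The gradient of $W\mapsto G(\Sigma_\pm^{1/2}W)$ is $\Sigma_\pm^{1/2}\nabla G(\Sigma_\pm^{1/2}W)$. Apply \eqref{eq:approx} at $\Sigma_\pm^{1/2}W$, and use the Lipschitz property of $\bar G/d$ and $\nabla\bar G$. This gives $G(\Sigma_\pm^{1/2}W)\approx\bar G(W)$.

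With $z_i=\<u_i,Bu_i\>$,
\[
\sqrt d\,\bar\mu=\sqrt d\sum_ir_i\Big(\sqrt{1+z_i/\sqrt d}-\sqrt{1-z_i/\sqrt d}\Big)=\<B,S\>+\sum_ir_ih(z_i),
\]
where $|h|,|h'|\le C/d$ on $[-C_0,C_0]$. The last sum is $O(1)$. Each column of its gradient has norm $O(1/d)$, so the gradient has operator norm $O(d^{-1/2})$. Hence $\sqrt d\,\bar\mu\approx\<B,\bar S\>$ by \eqref{eq:approx}, and part (a) follows by the chain rule.

For (b), the label is constant within each class, and $\hat f$ is a $C\sqrt d$-Lipschitz function of a standard Gaussian vector. The two class means of the residual differ by $2|\sqrt d-\bar\mu|\le C\sqrt d$.
\end{proof}

The argument of Appendix \ref{app:sgd} now gives $L(W_\ell)\le L_*+\delta d/2$ w.h.p. Since $\Delta\succeq0$, we have $\Lambda_N^+(B)/d=\Lambda_N(\Delta)$, so $L_*/d=2/(2+\Lambda_N(\Delta))$. Dividing by $d$ and applying Theorem \ref{thm:mg} completes the proof.\qed

\end{document}
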